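# Exact Discrete Langevin Dynamics from Minibatches: The Optimal Cost of Jumps and of Clocks

Claude

*Autonomous unpublished manuscript*

## Abstract

When a discrete target is defined through an expectation, the jump rates of discrete Langevin dynamics (DLD) must be estimated from minibatches. The cached sampler SGDLD is known to be unbiased only as its step size $h$ tends to zero, where its cost per jump diverges. We show that its bias is in general of order $h\log(1/h)$, and then remove the bias at finite cost. Suppose the minibatch noise in each log-rate has range $L$ and variance $\sigma^2$. Our sampler reproduces the jump chain of DLD exactly, and its weighted averages converge to the target with asymptotic variance no larger than that of DLD. It uses $O(1+L+\sigma^2)$ minibatches per jump in expectation, for general smooth rates and any number of neighbors. We prove a matching lower bound. We also show that reproducing the exponential holding times is exponentially harder: the optimal cost is $e^{L+O(\log L)}$.

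## 1 Introduction

Informed Markov chain Monte Carlo methods on discrete spaces compare the current state with all of its neighbors before moving (Zanella, 2020). Their continuous-time form is a jump process (Power & Goldman, 2019), which Sun et al. (2023) identified as a discrete Langevin dynamics (DLD). If the target depends on a large dataset or a simulator, the comparisons are available only through noisy minibatches. The jump rates are nonlinear in the estimated quantities, so the argument behind stochastic gradient Langevin dynamics (Welling & Teh, 2011) does not carry over.

The paper *Stochastic Gradient Discrete Langevin Dynamics* (Anonymous) addresses this by averaging all minibatches drawn since the last jump. Its Proposition 4.1 states that, under bounded likelihood ratios, the resulting sampler SGDLD is unbiased in the limit of vanishing step size. It gives no rate, and the number of minibatches per jump is infinite in that limit.

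We prove that no limit is needed, and we determine the cost of exactness. Our sampler has two ingredients. A cache of random size admits a derivative correction that removes all bias and preserves total probability. Size-biased sampling then evaluates this correction at a cost linear in the range of the noise, rather than quadratic. Beyond boundedness, we require smooth rates and known noise bounds. Smoothness holds for both models and both weight functions in the SGDLD paper, and our lower bound shows that a known range is necessary.

The results are arranged as follows.

- In Section 3, we find the sharp order of the bias of SGDLD. Reaching bias $\delta$ can take order $\delta^{-1}\log(1/\delta)$ minibatches per jump.
- In Sections 4.1–4.3, we obtain zero bias with $O(1+L+\sigma^2)$ minibatches per jump and prove that this is optimal.
- In Section 4.4, we show that exact continuous-time paths cost $e^{L}$ minibatches per jump, up to polynomial factors.

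## 2 Preliminaries

**Discrete Langevin Dynamics.** Let $\mathcal X$ be a finite connected undirected graph with at least two vertices and neighborhoods $N(x)$. Let $\pi$ be a positive distribution on $\mathcal X$. For a positive weight function with $g(a)=ag(1/a)$, set
$$R(x,y)=g\Big(\frac{\pi(y)}{\pi(x)}\Big),\qquad Z(x)=\sum_{y\in N(x)}R(x,y),\qquad p(x,y)=\frac{R(x,y)}{Z(x)}\qquad (y\in N(x)).$$
DLD waits at $x$ for an exponential time of rate $Z(x)$ and then jumps according to $p(x,\cdot)$. Since $\pi(x)R(x,y)$ is symmetric, the jump chain has stationary law $\nu\propto\pi Z$. Given visited states $X_k$ and weights $\tau_k$, one estimates $\pi(f)$ by
$$\hat f_t=\frac{\sum_{k<t}\tau_kf(X_k)}{\sum_{k<t}\tau_k}.\tag{1}$$
For DLD the weights are the holding times. By the *bias* of a sampler we mean $\lim_t\hat f_t-\pi(f)$.

**Linear Bernoulli Factory.** We use the following result (Huber, 2016, Theorem 1). Given $C>1$ and $\varepsilon\in(0,1)$, there is an algorithm that turns flips of a coin of unknown bias $q\le(1-\varepsilon)/C$ into one coin of bias exactly $Cq$. It uses at most $9.5C/\varepsilon$ flips in expectation.

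## 3 Sampling from a Stochastic Distribution

### 3.1 Stochastic Distribution

As in the SGDLD paper, let $\pi(x)\propto\phi(\mathbb E_\xi\psi(x,\xi))$. A *query* at $x$ draws an independent minibatch $\xi$ and evaluates $\psi(\cdot,\xi)$ at $x$ and its neighbors. This is the work of one step of SGDLD.

Fix $x$. We record a query as an integrable random vector $V$ with mean $\mu$, such that $R(x,y)=r_y(\mu)$ for known functions $r_y$. Let $V$ take values in a set $\mathcal V$, which need not be known. Write $\mathcal W$ for its convex hull, so that $\mu\in\mathcal W$, and put $\mathcal D=\mathcal V-\mathcal V$.

**Assumption $(L,\sigma)$.** At every state, each $r_y$ is positive and $C^4$ near $\mathcal W$. There are known measurable functions $\lambda_y\ge0$ such that
$$|D^kr_y(w)[\delta_1,\dots,\delta_k]|\le k!\,r_y(w)\prod_{i=1}^k\lambda_y(\delta_i)\qquad(1\le k\le4,\ w\in\mathcal W,\ \delta_i\in\mathcal D).\tag{2}$$
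Moreover, $\lambda_y\le L$ on $\mathcal D$, and $\mathbb E\lambda_y(V-V')^2\le\sigma^2$ for independent queries $V,V'$.

We may take $0<\sigma\le L$. The assumption concerns one neighbor at a time. It restricts neither the size of the rates nor the dependence between the coordinates of $V$.

**Example: Bayesian Learning.** Here $\phi=\exp$, $V_y=\psi(y,\xi)-\psi(x,\xi)$ and $r_y(w)=g(e^{w_y})$. Condition (2) holds with $\lambda_y(\delta)=|\delta_y|/2$ for $g(a)=\sqrt a$, and with $\lambda_y(\delta)=|\delta_y|$ for $g(a)=a/(1+a)$. Up to constants, $L$ and $\sigma^2$ are the largest range and variance of an estimated log-ratio. Bounded likelihood ratios make both finite. Enlarging the minibatch reduces $\sigma$ but in general not $L$, so $\sigma\ll L$ is a natural regime.

**Example: Quenched Model.** Here $\phi$ is the identity, $V_z$ is a minibatch average of probabilities $\pi(z|u)$, and $r_y(w)=g(w_y/w_x)$. If all likelihood ratios are at most $U$, then $V_z\in[a_0,U^2a_0]$ with $a_0=1/(U|\mathcal X|)$. By Leibniz's rule, (2) holds for both weight functions with $\lambda_y(\delta)=2\max(|\delta_x|,|\delta_y|)/a_0\le 2U^2$.

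**Example: Three States.** Our lower bounds use the path $y_-,x,y_+$, with $\phi=\exp$, $g(a)=\sqrt a$, $\psi(x,\xi)=0$ and $\psi(y_\pm,\xi)=\pm\xi$. Let $\mathcal P(L,\sigma)$ be the set of laws of $\xi$ that are supported in an interval of length $2L$ and have variance at most $2\sigma^2$. Each satisfies the assumption. With $\theta=\mathbb E\xi$,
$$p(x,y_+)=\frac1{1+e^{-\theta}},\qquad Z(x)=2\cosh(\theta/2),\qquad Z(y_\pm)=e^{\mp\theta/2}.\tag{3}$$
For $|\theta|<\sigma$, write $P_\theta$ for the law on $\{-\sigma,\sigma\}$ with mean $\theta$.

### 3.2 Bias of the Cached Sampler

At the fixed state $x$, put $Z(w)=\sum_yr_y(w)$ and $p_y(w)=r_y(w)/Z(w)$. Let $W_n=(V_1+\dots+V_n)/n$ be the average of $n$ queries.

Consider SGDLD with constant Polyak step $h\in(0,1)$ and all rates computed from the cache. At step $n$ of a visit, it records the weight $h/Z(W_n)$ and jumps to $y$ with probability $hp_y(W_n)$. A jump empties the cache, and a visit takes $1/h$ queries on average.

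**Proposition 1.** *Under Assumption $(L,\sigma)$, the weighted averages of SGDLD converge almost surely to expectations under a law $\pi_h$. As $h\to0$,*
$$\pi_h=\pi+b\,h\log(1/h)+O(h)$$
*for a vector $b$ depending on the model. In the three-state model under $P_0$, we have $b(x)=-\sigma^2/18$.*

All proofs are in Appendix A.

### 3.3 Challenges for an Exact Sampler

**Positivity.** Randomized telescoping gives unbiased estimates of $p_y(\mu)$, but they can be negative and so cannot serve as jump probabilities. We need a correction that is small relative to every $p_y$, including the smallest.

**Neighborhood size.** Among very many neighbors, some will have badly wrong cache averages. The correction must therefore be small for every possible cache.

**Range and variance.** A second-order correction can be as large as $L^2/n$, although its mean is of order $\sigma^2/n$. Controlling its worst case would require a cache of size $L^2$.

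## 4 Exact Stochastic Gradient Discrete Langevin Dynamics

Fix an integer
$$m\ge\max\{20,\ 40L,\ 300\sigma^2\},\tag{4}$$
which plays the role of the inverse step size. We estimate $F(\mu)$ for $F$ in the family $\mathcal F=\{p_y:y\in N(x)\}\cup\{Z,1/Z\}$.

### 4.1 Cache with Correction

Draw a cache size $K$ with
$$\mathbb P(K\ge n)=\frac{m(m+1)}{n(n+1)}\quad(n\ge m),\qquad\text{so that }\mathbb EK=2m.$$
A *cache* consists of $K$ and queries $V_1,\dots,V_K$. Given $K=n$, put $W=W_n$, $S=V_1+\dots+V_{n-1}$ and
$$b_n=\frac{\mathbb P(K\le n)}{4n(n+1)\mathbb P(K=n)}=\frac{(n+1)(n+2)-m(m+1)}{8m(m+1)(n+1)}\le\frac{n+1}{8m^2}.\tag{5}$$

For a further pair of queries $e=(V,V')$, let $\Delta=V-V'$. Let $T$ be a point with independently drawn uniform barycentric coordinates in the triangle with vertices
$$A=\frac{S+V}{n},\qquad A'=\frac{S+V'}{n},\qquad B=\frac{S+V+V'}{n+1}.\tag{6}$$
For a second pair $e'$ with difference $\Delta'$, define
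$$\begin{aligned}Y_1(e)&=-\frac1{4n}D^2F(W)[\Delta,\Delta]+b_n\big(D^2F(W)-D^2F(T)\big)[\Delta,\Delta],\\ Y_2(e,e')&=\frac{b_n}{4(n+1)}D^4F(T)[\Delta,\Delta,\Delta',\Delta'].\end{aligned}\tag{7}$$
With $e,e'$ independent fresh pairs, the corrected value is
$$\tilde F=F(W)+\mathbb E[Y_1+Y_2\mid\text{cache}].$$
The first term of $Y_1$ cancels the bias of order $1/n$. The other terms cancel the remaining bias after averaging over $K$.

### 4.2 Size-Biased Directions

To estimate $\tilde F$ with bounded relative error, we draw the pairs in proportion to their size. Set $z_0=y$ if $F=p_y$, and let $z_0$ be any fixed neighbor otherwise. For $z=(z_1,\dots,z_4)\in N(x)^4$, define
$$Q_z(\delta)=\sum_{j=0}^4\lambda_{z_j}(\delta)^2 .$$
Let $\mathbf E_w$ denote the average over independent $z_1,\dots,z_4$ drawn from $p(w)$. Put
$$\bar Q(\delta)=\mathbf E_WQ_z(\delta),\qquad\bar Q(\delta,\delta')=\mathbf E_W[Q_z(\delta)Q_z(\delta')].$$

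**Subroutine Tilt$(z)$.** A *flip* draws a fresh pair and shows heads with probability $320Q_z(\Delta)/m^2$. Apply the linear Bernoulli factory to these flips, with $C=m/16$ and $\varepsilon=1/2$. If it outputs zero, return nothing. Otherwise, make new flips until one shows heads, and return that pair.

To compute $\hat F$ from a cache, draw $z$ from $p(W)^{\otimes4}$ and run Tilt$(z)$ twice independently, obtaining $e$ and $e'$. Set
$$\hat F=F(W)+\frac m{20}\,\frac{Y_1(e)}{\bar Q(\Delta)}+\Big(\frac m{20}\Big)^2\frac{Y_2(e,e')}{\bar Q(\Delta,\Delta')}.\tag{8}$$
A term is omitted if a pair that it needs was not returned.

**Proposition 2.** *Under Assumption $(L,\sigma)$ and (4), the following hold for every $F\in\mathcal F$.*

1. *$\mathbb E[\hat F\mid\mathrm{cache}]=\tilde F$ and $\mathbb E\tilde F=F(\mu)$. Also, $\sum_y\tilde p_y=1$ for every cache.*
2. *$|\hat F-F(W)|\le F(W)/4$ almost surely.*
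3. *$\mathbb EF(W_n)^2\le\frac54F(\mu)^2$ for $n\ge m$, and $\mathbb E\hat F^2\le2F(\mu)^2$.*
4. *Given the cache, computing $\hat F$ takes at most $5m$ queries in expectation.*

### 4.3 Exact Jumps at Optimal Cost

**Algorithm 1: One jump of the exact sampler**

1. At state $x$, draw a cache and compute the weight $\tau=\hat F$ for $F=1/Z$.
2. Draw a second, independent cache, with average $W$.
3. Draw $y\sim p(W)$ and compute $\hat p_y$ from this cache by (8), using fresh pairs.
4. With probability $\frac45\hat p_y/p_y(W)$, empty the caches and return $(y,\tau)$. Otherwise go back to step 3 with the same cache.

**Theorem 3 (main theorem).** *Under Assumption $(L,\sigma)$ and (4), Algorithm 1 has the following properties.*

1. *The next state has law exactly $p(x,\cdot)$.*
2. *The weight is positive and, given $x$, independent of the next state. It satisfies $\mathbb E\tau=1/Z(x)$ and $\operatorname{Var}\tau\le1/Z(x)^2$.*
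3. *For every $f$ and every initial state, $\hat f_t\to\pi(f)$ almost surely and $\sqrt t(\hat f_t-\pi(f))\Rightarrow\mathcal N(0,v)$. The variance $v$ is at most the asymptotic variance of (1) for DLD with exact rates.*
4. *A jump takes at most $16m$ queries in expectation. For the smallest admissible $m$, this is $O(1+L+\sigma^2)$ with an absolute constant.*

In both examples, each $r_y$ depends on at most two coordinates. The derivatives in (7) and the averages $\bar Q$ then take $O(|N(x)|)$ arithmetic operations, the same order as reading one query.

For the lower bounds, a *procedure* is any randomized algorithm that makes queries up to an almost surely finite stopping time $M$ and then produces an output.

**Theorem 4 (optimality).** *Consider the three-state model with $0<\sigma\le L$.*

1. *If a procedure outputs a sample from $p(x,\cdot)$ for every law in $\mathcal P(L,\sigma)$, then $\mathbb E_{P_0}M\ge(1+L+\sigma^2)/9$.*
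2. *Let $f(y_\pm)=\pm1$ and $f(x)=0$. For any estimator of $\pi(f)$ based on $n\ge\max(1,\sigma^2)$ queries, there is a law $P_\theta$ with $|\theta|\le1$ under which its error is at least $\sigma/(8\sqrt n)$ with probability at least $1/3$.*

Part 1 matches Theorem 3 in both parameters. Since $P_0$ does not depend on $L$, it also rules out a procedure that is exact for all bounded noise and always has finite expected cost. In part 2, the asymptotic variance of DLD per jump is bounded by an absolute constant, because it is continuous in $\theta\in[-1,1]$. Thus the factor $\sigma^2$ is needed even by methods that keep all their data and do not follow DLD.

### 4.4 Exact Holding Times

Algorithm 1 reproduces the mean of each holding time, which is all that (1) needs. One may ask for their laws too, so that the simulated process is DLD itself.

**Theorem 5.**

1. *Under Assumption $(L,\sigma)$ and (4), the continuous-time path of DLD can be simulated exactly with at most $25me^L$ expected queries per jump.*
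2. *Let $1\le\sigma\le L$. In the three-state model, suppose a procedure outputs an exponential variable of rate $Z(y_-)$ for every law in $\mathcal P(L,\sigma)$. Then, on the noiseless input $\xi\equiv0$,*
$$\mathbb EM\ge\frac{e^{L-1/2}-L-1}{\log(2L^2)}.$$

For $1\le\sigma\le L$ and $L\to\infty$, the optimal cost of a jump together with its holding time is therefore $e^{L+O(\log L)}$. Replacing holding times by weights saves an exponential factor.

## 5 Related Work

Several exact methods exist for particular forms of $\phi$. For the identity, pseudo-marginal MCMC applies (Andrieu & Roberts, 2009), and Li et al. (2023) give an informed version. The use of $1/Z$ as a weight comes from importance tempering (Zanella & Roberts, 2019). For $\phi=\exp$, the penalty method treats Gaussian noise of known variance (Ceperley & Dewing, 1999). Poisson minibatching retains a constant fraction of the spectral gap, with a batch size quadratic in a worst-case energy bound (Zhang & De Sa, 2019; Zhang et al., 2020). Yuan & Wang (2024) combine it with locally balanced proposals. These methods preserve $\pi$ by changing the transition law. Theorem 3 preserves the jump law itself, allows general smooth $\phi$ and $g$, and is linear in the range.

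The closest result on the jump alone is the exponential Bernoulli race of Dughmi et al. (2017). Given $d$ distributions on $[0,1]$ with means $\mu_y$, it selects $y$ with probability proportional to $e^{\beta\mu_y}$, using $O(\beta^4d^2\log(\beta d))$ draws. If the variances are known to be at most $v_0$, the special case $r_y(w)=e^{\beta w_y}$ of Theorem 3 uses $O(d(1+\beta+\beta^2v_0))$ draws.

Our construction borrows from two further lines of work. Randomized telescoping is due to McLeish (2011) and Rhee & Glynn (2015). Blanchet et al. (2019) apply it to functions of a mean, and Jacob & Thiery (2015) study obstacles to nonnegativity. Simulation from unknown coins through polynomial approximation goes back to Keane & O'Brien (1994) and Nacu & Peres (2005). Holtz et al. (2011) use derivative corrections to obtain lighter tails for the cost, and Taylor (2026) studies such tails for dice of fixed dimension. Our Lemma A.2 is a vector form of Aramă's (1957) identity for consecutive Bernstein polynomials. The contribution here is a correction whose relative size is bounded independently of dimension, together with its size-biased evaluation.

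Our lower bounds use standard change-of-measure and contamination arguments. Chen et al. (2026) prove related lower bounds in terms of noise tails for approximate log-concave sampling.

## 6 Discussion

The bias of cached discrete Langevin sampling can be removed at a cost of order $1+L+\sigma^2$ per jump, whereas exact holding times cost about $e^L$.

We have not optimized the constants or tested the sampler empirically. The cache size has finite mean but infinite variance. The lower bounds concern independent queries, so a full pass may be cheaper for a small finite dataset. They are also worst-case bounds over the assumption, and we do not claim the best dependence on $U$ in the quenched model. Finally, the sampler needs an upper bound on $\sigma$. The choice $\sigma=L$ is always valid, and we leave open whether the optimal cost is attainable when only $L$ is known.

## A Deferred Proofs

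### A.1 Two Lemmas

Put $\ell_z(\delta)=\max_{0\le j\le4}\lambda_{z_j}(\delta)$. Then $\ell_z\le L$ and $\ell_z^2\le Q_z\le5L^2$ on $\mathcal D$. For every fixed $z$ and a fresh pair, $\mathbb EQ_z(\Delta)\le5\sigma^2$.

**Lemma A.1.** *For $F\in\mathcal F$, $0\le k\le4$, $w\in\mathcal W$ and $\delta_i\in\mathcal D$,*
$$|D^kF(w)[\delta_1,\dots,\delta_k]|\le2^kk!\,F(w)\,\mathbf E_w\prod_{i=1}^k\ell_z(\delta_i).\tag{9}$$

*Proof.* For $I\subseteq\{1,\dots,k\}$, let $D^I$ denote the derivative in the directions $\delta_i$, $i\in I$. For $k\geq1$, summing (2) over the neighbors gives
$$|D^IZ|\le|I|!\,Z\,\mathbf E_w\prod_{i\in I}\lambda_{z_k}(\delta_i).\tag{10}$$
This settles $F=Z$.

Otherwise $F=r/Z$, with $r=r_y$ or $r=1$. We prove by induction the stronger form of (9) in which the maximum defining $\ell_z$ runs only over $j\le k$. The case $k=0$ is trivial. Leibniz's rule gives
$$Z\,D^kF=D^kr-\sum_{I\ne\emptyset}D^IZ\,D^{I^c}F .$$
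The inductive bound on $D^{I^c}F$ involves only $z_0,\dots,z_{k-|I|}$. These are independent of the index $z_k$ in (10), so the product of the two averages is the average of the product. The term $D^kr$ is bounded by (2), or vanishes. The resulting constant is
$$k!+\sum_{j=1}^k\binom kj\,j!\,2^{k-j}(k-j)!=2^kk!.\qquad\square$$

The case $k=1$ has a useful consequence. Suppose $w,w'\in\mathcal W$ and $w'-w$ is a nonnegative combination of elements of $\mathcal D$ with total weight at most $a$. Integrating $\log F$ along the segment gives
$$F(w')\le e^{2La}F(w).\tag{11}$$
The value $a=1$ is always allowed. Hence $F$ and its first four derivatives along $\mathcal D$ are bounded on $\mathcal W$. This justifies the expectations and limits below. In the same way, (10) gives
$$Z(w')\le e^LZ(w)\qquad(w,w'\in\mathcal W).\tag{12}$$

**Lemma A.2.** *Let $G$ be $C^2$ near $\mathcal W$, and suppose that $G$ and its first two derivatives along $\mathcal D$ are bounded on $\mathcal W$. For fixed $n\ge1$, a fresh pair, and $T$ as in (6),*
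$$\mathbb EG(W_n)-\mathbb EG(W_{n+1})=\frac{\mathbb E\,D^2G(T)[\Delta,\Delta]}{4n(n+1)}.$$

*Proof.* The left side equals $\mathbb E[G(A)-G(B)]$, and
$$A-B=\frac{(V-V')+\sum_{i<n}(V_i-V')}{n(n+1)}.$$
The point $B+t(A-B)$ is symmetric in $V_1,\dots,V_{n-1},V$. By exchangeability, the left side therefore equals
$$\frac1{n+1}\int_0^1\mathbb E\,DG(B+t(A-B))[\Delta]\,dt.$$
Exchanging $V$ and $V'$ gives the same expression with $A'$ in place of $A$ and the opposite sign. Average the two expressions and use $A-A'=\Delta/n$. The result is
$$\frac1{4n(n+1)}\int_0^1\!\!\int_0^1\mathbb E\,D^2G\big((1-t)B+tsA+t(1-s)A'\big)[\Delta,\Delta]\;2t\,ds\,dt .$$
Under the measure $2t\,ds\,dt$, the barycentric coordinates are uniform. $\square$

### A.2 Proof of Proposition 2

**Unbiasedness of $\tilde F$.** With $\Delta$ independent of $W_n$, define
$$u_n=\mathbb EF(W_n),\qquad s_n=\tfrac14\mathbb E\,D^2F(W_n)[\Delta,\Delta],\qquad c_n=u_n-s_n/n.$$
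By the law of large numbers and bounded convergence, $c_n\to F(\mu)$. Also,
$$c_{n+1}-c_n=\frac{s_n}{n(n+1)}-(u_n-u_{n+1})+\frac{s_n-s_{n+1}}{n+1}.$$
Apply Lemma A.2 to $F$ and, conditionally on $\Delta'$, to $\frac14D^2F[\Delta',\Delta']$. This gives
$$c_{n+1}-c_n=\frac1{4n(n+1)}\,\mathbb E\left[\big(D^2F(W_n)-D^2F(T)\big)[\Delta,\Delta]+\frac{D^4F(T)[\Delta,\Delta,\Delta',\Delta']}{4(n+1)}\right].\tag{13}$$
Comparing with (5) and (7), we obtain
$$\begin{aligned}\mathbb E[\tilde F\,1_{K=n}]&=\mathbb P(K=n)c_n+\mathbb P(K\le n)(c_{n+1}-c_n)\\&=\mathbb P(K\le n)c_{n+1}-\mathbb P(K\le n-1)c_n .\end{aligned}$$
The variable $\tilde F$ is bounded by (15) below, and the sum over $n\ge m$ telescopes to $F(\mu)$.

The expressions (7) are linear in $F$ and vanish on constants. Since $\sum_yp_y\equiv1$, it follows that $\sum_y\tilde p_y=1$.

**Size of the correction.** Given $K=n$, the vertices (6) satisfy
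$$A-W=\frac{V-V_n}n,\qquad A'-W=\frac{V'-V_n}n,\qquad B-W=\frac{(V-V_n)+(V'-W)}{n+1}.$$
Thus $T-W$ is a nonnegative combination of elements of $\mathcal D$ with total weight at most $2/(n+1)$. By (11), each function in $\mathcal F$ grows by at most $e^{4L/m}\le e^{1/10}$ along the segment from $W$ to $T$. Since $e^{6/10}<2$, every $w$ on that segment satisfies
$$F(w)^i\,\mathbf E_wH(z)\le2F(W)^i\,\mathbf E_WH(z)\qquad(i=1,2;\ H\ge0).\tag{14}$$

Combining (9) and (14) gives
$$\begin{aligned}|D^2F(W)[\Delta,\Delta]|&\le8F(W)\bar Q(\Delta),\\ |(D^2F(W)-D^2F(T))[\Delta,\Delta]|&\le\tfrac{2}{n+1}\cdot48L\cdot2F(W)\bar Q(\Delta),\\ |D^4F(T)[\Delta,\Delta,\Delta',\Delta']|&\le768F(W)\bar Q(\Delta,\Delta').\end{aligned}$$
Using (5) and $2/m+24L/m^2\le3/m$, we conclude that
$$|Y_1|\le\frac3mF(W)\bar Q(\Delta),\qquad|Y_2|\le\frac{24}{m^2}F(W)\bar Q(\Delta,\Delta').\tag{15}$$

**The subroutine.** A flip is well defined because $Q_z\le5L^2\le m^2/320$. Its bias is $q=320\,\mathbb EQ_z(\Delta)/m^2$. We have $C>1$ and $Cq\le100\sigma^2/m\le1/3$, so the factory applies.

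If $q=0$, nothing is returned. Otherwise, relative to the law of a fresh pair, the returned pair has subprobability density
$$Cq\cdot\frac{320Q_z(\Delta)/m^2}{q}=\frac{20}mQ_z(\Delta).$$
The expected number of flips is at most $19C+Cq\cdot q^{-1}=5m/4$. Two calls, at two queries per flip, give part 4.

After averaging over $z$, the first pair has density $(20/m)\bar Q(\Delta)$. On the event that both calls return, the two pairs have density $(20/m)^2\bar Q(\Delta,\Delta')$. By (15), $Y_1$ and $Y_2$ vanish wherever the respective densities do. Hence $\mathbb E[\hat F\mid\text{cache}]=\tilde F$, which completes part 1. Part 2 follows from (8) and (15), because $3/20+24/400<1/4$.

**Second moment.** Let $n\ge m$ and $U_n=\mathbb EF(W_n)^2$. By (9), Jensen's inequality and (14),
$$|D^2(F^2)(T)[\Delta,\Delta]|\le(16+8)F(T)^2\,\mathbf E_TQ_z(\Delta)\le48F(W_n)^2\bar Q(\Delta).$$
Since $\Delta$ is independent of $W_n$, the expectation of the right side is at most $240\sigma^2U_n$. Lemma A.2 therefore gives
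$$U_{n+1}\ge\Big(1-\frac{60\sigma^2}{n(n+1)}\Big)U_n .$$
Iterating and passing to the limit yields $F(\mu)^2\ge(1-60\sigma^2/n)U_n\ge\frac45U_n$. By part 2, $\mathbb E\hat F^2\le(5/4)^3F(\mu)^2<2F(\mu)^2$. $\square$

### A.3 Proof of Theorem 3

By Proposition 2(2), the acceptance probability lies in $[3/5,1]$. Given the second cache, a trial proposes and accepts $y$ with probability $\frac45\tilde p_y$. These probabilities sum to $4/5$ for every cache. The output therefore has conditional law $\tilde p$, and unconditional law $\mathbb E\tilde p=p(\mu)$. This proves part 1.

Part 2 is Proposition 2 for $F=1/Z$, together with the independence of the two caches and their corrections.

The number of trials has mean $5/4$. By Wald's identity, the expected cost is at most $7m$ for the weight and $2m+\frac54\cdot5m=8.25m$ for the jump. This proves part 4.

For part 3, put $\bar f=f-\pi(f)$, so that $\nu(\bar f/Z)=0$. The jump chain is finite and irreducible, so there is a function $G$ with $G-pG=\bar f/Z$. Then
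$$\sum_{k<t}\tau_k\bar f(X_k)=G(X_0)-G(X_t)+\sum_{k<t}\Big[G(X_{k+1})-pG(X_k)+\bar f(X_k)\big(\tau_k-1/Z(X_k)\big)\Big].$$
The summands are martingale differences. Their conditional laws belong to a finite family of square-integrable laws, so the martingale strong law applies and the Lindeberg condition holds. The same strong law and the ergodic theorem give $t^{-1}\sum_{k<t}\tau_k\to\nu(1/Z)=1/\pi(Z)$. We obtain consistency and, by the martingale central limit theorem, asymptotic normality with
$$v=\pi(Z)^2\sum_x\nu(x)\Big[\operatorname{Var}\big(G(X_1)\mid X_0=x\big)+\bar f(x)^2\operatorname{Var}(\tau\mid x)\Big].$$
For DLD the same formula holds with $\operatorname{Var}(\tau\mid x)=1/Z(x)^2$. Part 2 gives the comparison. $\square$

### A.4 Proof of Theorem 4

For query laws $P\ll P'$, the chain rule for relative entropy and data processing give the standard inequality
$$\mathrm{KL}(\text{output under }P\,\|\,\text{output under }P')\le\mathbb E_PM\cdot\mathrm{KL}(P\|P').\tag{16}$$

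**Part 1.** Apply (16) to $P_0$ and $P_\theta$. By (3),
$$\log\cosh(\theta/2)\le-\tfrac12\log(1-\theta^2/\sigma^2)\,\mathbb E_{P_0}M.$$
Letting $\theta\to0$ gives $\mathbb E_{P_0}M\ge\sigma^2/4$.

Next, replace each draw from $P_0$ by $L$, independently with probability $\eta$. For small $\eta$, the new law lies in $\mathcal P(L,\sigma)$ and has mean $\eta L$. Run the procedure on both sequences with the same internal randomness. The runs agree unless one of the $M$ draws read by the original run was replaced, which has probability at most $\eta\,\mathbb E_{P_0}M$. Hence
$$\frac1{1+e^{-\eta L}}-\frac12\le\eta\,\mathbb E_{P_0}M.$$
Letting $\eta\to0$ gives $\mathbb E_{P_0}M\ge L/4$.

Finally, the probability of returning $y_\pm$ without a query does not depend on the law. Taking $\xi\equiv\theta$ with $\theta\to\mp\infty$ shows that it is zero, so $M\ge1$. The three bounds together give $1+L+\sigma^2\le9\,\mathbb E_{P_0}M$.

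**Part 2.** Take $\theta=\sigma/(2\sqrt n)\le1$. Then
$$\mathrm{KL}(P_0^{\otimes n}\|P_\theta^{\otimes n})=-\frac n2\log\Big(1-\frac1{4n}\Big)\le\frac16.$$
By Pinsker's inequality, the total variation distance is less than $1/3$. The value of $\pi(f)$ is $0$ under $P_0$. Under $P_\theta$ it is
$$\frac{2\sinh\theta}{1+2\cosh\theta}\ge\frac23\tanh\theta\ge\frac\theta2.$$
The events that the estimate is at distance less than $\theta/4$ from each of these two values are disjoint. They cannot both have probability above $2/3$ under their respective laws. $\square$

### A.5 Proof of Theorem 5

**Part 1.** We use Poisson thinning. Draw $m$ pilot queries and set $\Lambda=2e^LZ(W_m)$. At each point of a Poisson process of rate $\Lambda$, compute $\hat Z$ from a fresh cache and stop with probability $\hat Z/\Lambda$. This is a valid probability by Proposition 2(2) and (12).

Given the pilot, the points are accepted independently with probability $Z(\mu)/\Lambda$. The stopping time is therefore exponential with rate $Z(\mu)$. By Proposition 2(3), the expected number of trials is $\mathbb E\Lambda/Z(\mu)\le\sqrt5\,e^L$.

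Draw the next state independently by steps 2–4 of Algorithm 1. The total expected cost is at most $m+7\sqrt5\,me^L+8.25m\le25me^L$.

**Part 2.** Let $P$ be the point mass at $0$. Let $P'$ put mass $q=1/(2L^2)$ at $0$ and the remaining mass at $2L$. Its variance is at most $4L^2q=2\le2\sigma^2$, so both laws lie in $\mathcal P(L,\sigma)$. Also, $\mathrm{KL}(P\|P')=\log(2L^2)$.

By (3), the required rates are $1$ and $\zeta=e^{L(1-q)}\in[e^{L-1/2},e^L]$. The relative entropy between the two output laws is
$$\mathrm{KL}(\mathrm{Exp}(1)\|\mathrm{Exp}(\zeta))=\zeta-1-\log\zeta\ge e^{L-1/2}-L-1.$$
Inequality (16) finishes the proof. $\square$

### A.6 Proof of Proposition 1

By (13) and the derivative bounds following (14), $c_{n+1}-c_n=O(n^{-3})$. By Lemma A.2, $s_{n+1}-s_n=O(n^{-2})$. Summing these differences gives
$$\mathbb EF(W_n)=F(\mu)+\frac{H_F}n+O(n^{-2}),\qquad H_F=\tfrac14\mathbb E\,D^2F(\mu)[\Delta,\Delta].$$

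A visit of SGDLD has geometric length with parameter $h$, independent of the queries. Put $\eta=h\log(1/h)$. The probability of jumping to $y$ and the mean total weight $\tau_h(x)$ are the values, at $F=p_y$ and $F=1/Z$ respectively, of
$$\sum_{n\ge1}h(1-h)^{n-1}\mathbb EF(W_n)=F(\mu)+H_F\eta+O(h).$$
Here we used $\sum_nh(1-h)^{n-1}/n=\eta/(1-h)$.

The jump chain of SGDLD is irreducible; let $\nu_h$ be its stationary law. By the strong law, as in A.3, the weighted averages converge to expectations under $\pi_h\propto\nu_h\tau_h$. The stationary law of an irreducible stochastic matrix is a smooth function of its entries, and $\eta^2=O(h)$. The expansion of $\pi_h$ follows.

In the three-state model under $P_0$, symmetry gives $\nu_h=(\frac14,\frac12,\frac14)$, and $H_F=\sigma^2F''(0)/2$. With $a=\sigma^2\eta/8$, equation (3) gives
$$\tau_h(y_\pm)=1+a+O(h),\qquad\tau_h(x)=\frac{1-a}2+O(h).$$
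Therefore
$$\pi_h(x)=\frac{1-a}{3+a}+O(h)=\frac13-\frac{\sigma^2}{18}\,h\log(1/h)+O(h).\qquad\square$$
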